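# Testing Marginal Homogeneity of Sparse Functional Data: A Short Proof with a Sharper Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhu and Wang estimated the marginal energy distance between two samples of sparsely observed curves by local linear smoothing. They obtained a convergence rate for this estimator and deduced the consistency of a permutation test. We give short, self-contained proofs of both results under weaker bandwidth conditions. For the rate, we condition on the observation times and integrate the smoother before computing its variance. Each of the $n$ subjects in a sample then carries a weight of order at most $1/n$, however it was observed. This improves the rate: the stochastic error is of root-$n$ order even with one measurement per subject. We also recover the rate of the permuted statistic for equal bandwidths, and show that a centering term can be necessary for unequal ones.

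KEY WORDS: Sparse functional data; Energy distance; Local linear smoothing; Permutation test; Convergence rate.

## 1. Introduction

In longitudinal studies a curve is often seen at only a few random times, so it cannot be reconstructed individually. Mean and covariance functions can still be estimated by pooling subjects (Yao et al. 2005; Li and Hsing 2010; Zhang and Wang 2016). Zhu and Wang (2022) carried this principle over to the comparison of distributions. For independent random functions $X,Y$ on $[0,1]$, they test

$$H_0:\ X(t)=^d Y(t)\ \text{ for almost all } t\in[0,1]$$

against its negation $H_A$. With independent copies $X',Y'$, put

$$G_1(s,t)=E|X(s)-Y(t)|,\quad G_2(s,t)=E|X(s)-X'(t)|,\quad G_3(s,t)=E|Y(s)-Y'(t)|.$$

Integrating the energy distance of Székely and Rizzo (2004) over time gives their marginal energy distance,

$$\mathrm{MED}(X,Y)=\int_0^1\{2G_1(t,t)-G_2(t,t)-G_3(t,t)\}\,dt. \tag{1}$$

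Their statistic $\mathrm{MED}_n(\mathbf Z)$ replaces each $G_I$ by a local linear estimate. Suppose that the samples have sizes $n,m$ and bandwidths $h_x,h_y$, and that subject $i$ has $N_i$ measurements and bandwidth $h_i\in\{h_x,h_y\}$. Their main result, Theorem 1, is

$$|\mathrm{MED}_n(\mathbf Z)-\mathrm{MED}(X,Y)|=O_p\Bigg(h_x^2+h_y^2+\sqrt{\frac1{n^2}\sum_{i\le n}\phi_i}+\sqrt{\frac1{m^2}\sum_{i>n}\phi_i}\Bigg), \tag{2}$$

where $\phi_i=1/(N_ih_i)+(N_i-1)/N_i$. Their Theorem 3 states that the associated permutation test is consistent.

According to their Remark 2, (2) is derived from $L^2$ rates for the three estimated surfaces. Such rates must account for the random times and the random curves together, and this produces the factors $\phi_i$. Our numbering and comparisons refer to the arXiv version, which describes this route but omits the technical section. We have not been able to consult the proofs in the journal version, and we know of no other proof.

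We do not estimate the error of the surfaces at all. The only fact we need about the times is that each short interval receives its share of them, up to a constant factor. In particular, the design matrices need not converge. Given the times, the statistic is linear in the distances between observations. Its bias is a Taylor remainder, and its variance is controlled by the identity $\int K=1$ for the kernel $K$. The outcome is (2) with every $\phi_i$ replaced by $1$.

The ingredients have precedents. Conditioning on the design, and using bounded weights that reproduce polynomials, are standard in local polynomial regression (Ruppert and Wand 1994; Tsybakov 2009, Section 1.6). Computing a variance from overlapping pairs goes back to Hoeffding (1948). That averaging a kernel estimator can restore the root-$n$ rate is known from Powell et al. (1989) and Newey (1994). The closest result of this type is due to Yan and Zhang (2022), who treat an integrated conditional energy distance by a Hoeffding decomposition. They have one observation per subject and smooth densities, and they weight the integral so that the random denominators cancel. For the study of permutation tests through two moments, see Kim et al. (2022).

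Section 2 states the results and Section 3 concludes. The proofs are in Section 4, and the proof of (2) is complete at the end of Section 4.2.

## 2. Testing Marginal Homogeneity

Let $Z_1,\dots,Z_n$ be copies of $X$ and $Z_{n+1},\dots,Z_{n+m}$ copies of $Y$, all jointly measurable. An observation is indexed by $a=(i,j)$ with $1\le j\le N_i$. It consists of a time $T_a$ and a value $z_a=Z_i(T_a)$. The $N_i$ are deterministic and may depend on the sample sizes. We write $\mathbf Z$ for the data, and all limits are taken as $n,m\to\infty$.

Set $(n_i,h_i)=(n,h_x)$ for $i\le n$ and $(n_i,h_i)=(m,h_y)$ for $i>n$. For $t\in[0,1]$, $a=(i,j)$ and $b=(i',j')$, define

$$u_a=\frac{T_a-t}{h_i},\qquad k_a=\frac{K(u_a)}{n_iN_ih_i},\qquad v_{ab}=(1,u_a,u_b)^{T},\qquad D_{ab}=|z_a-z_b|.$$

The three smoothers use the following pairs of subjects:

$$\mathcal E_1=\{(i,i'):i\le n<i'\},\quad \mathcal E_2=\{(i,i'):i<i'\le n\},\quad \mathcal E_3=\{(i,i'):n<i<i'\}.$$

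For fixed $I$, the symbol $\sum_{a,b}$ denotes summation over $(i,i')\in\mathcal E_I$, $j\le N_i$ and $j'\le N_{i'}$. The estimate $\widehat G_I(t,t)$ is the first coordinate of the vector $\beta\in\mathbb R^3$ that minimizes

$$\sum_{a,b}k_ak_b\,(D_{ab}-\beta^Tv_{ab})^2. \tag{3}$$

This is the criterion of Zhu and Wang up to a constant factor and a rescaling of the slopes, neither of which changes the intercept. The statistic is

$$\mathrm{MED}_n(\mathbf Z)=\int_0^1\{2\widehat G_1(t,t)-\widehat G_2(t,t)-\widehat G_3(t,t)\}\,dt.$$

By Lemma 1 below, it is well defined with probability tending to one. Otherwise it may be given any value.

### 2.1 Convergence Theory

The first assumption is that of Zhu and Wang.

**Assumption 1.**

- A.1 $K$ is a symmetric, Lipschitz continuous probability density that vanishes outside $[-1,1]$.
- A.2 The times have density $g_x$ in the first sample and $g_y$ in the second. Both are densities on $[0,1]$, bounded away from zero and infinity.
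- A.3 All curves $Z_i$ and all times $T_a$ are mutually independent.
- A.4 $G_1,G_2,G_3$ have bounded second order partial derivatives on $[0,1]^2$.
- A.5 $E|X(t)|^2$ and $E|Y(t)|^2$ are bounded in $t$.

Let $N_x=\min_{i\le n}N_i$ and $N_y=\min_{i>n}N_i$.

**Assumption 2.** The bandwidths tend to zero, and

$$\frac{\log(nN_x)}{nN_xh_x}\to0,\qquad \frac{\log(mN_y)}{mN_yh_y}\to0.$$

**Theorem 1.** *Under Assumptions 1 and 2,*

$$|\mathrm{MED}_n(\mathbf Z)-\mathrm{MED}(X,Y)|=O_p\big(h_x^2+h_y^2+n^{-1/2}+m^{-1/2}\big).$$

**Remark 1.** This contains Theorem 1 of Zhu and Wang. With $\nu=n^{-1}\sum_{i\le n}N_i^{-1}$, their bandwidth condition for the first sample reads

$$\frac{\log(n/\nu)}{nN_xh_x}\cdot\frac{1}{N_x\nu}\to0. \tag{4}$$

Since $\nu\le1/N_x$, condition (4) and its analogue for the second sample imply Assumption 2. Since $\phi_i\ge1$ whenever $h_i\le1$, our conclusion implies (2).

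The function $x/\log x$ increases for $x\ge3$. Hence bandwidths of order $n^{-1/4}$ satisfy Assumption 2 for every sampling plan when $m\asymp n$, which gives the following.

**Corollary 1.** *Suppose that Assumption 1 holds, $m\asymp n$ and $h_x\asymp h_y\asymp n^{-1/4}$. For arbitrary $N_i\ge1$,*

$$|\mathrm{MED}_n(\mathbf Z)-\mathrm{MED}(X,Y)|=O_p(n^{-1/2}).$$

For bounded $N_i$, the best rate available from (2) is $n^{-2/5}$.

### 2.2 The Permutation Test and Power Analysis

For a permutation $\pi$ of $\{1,\dots,n+m\}$, the sample $\pi\cdot\mathbf Z$ has subject $\pi(i)$, with its times and values, in position $i$. The numbers $n_i$ and $h_i$ stay with the position. Let $\Pi,\Pi_1,\dots,\Pi_{S-1}$ be uniform random permutations, independent of each other and of the data. The test rejects when

$$\widehat p=\frac1S\Big[1+\sum_{l=1}^{S-1}\mathbb I\{\mathrm{MED}_n(\Pi_l\cdot\mathbf Z)\ge \mathrm{MED}_n(\mathbf Z)\}\Big]\le\alpha.$$

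**Assumption 3.** Assumption 2 holds with both $N_x$ and $N_y$ replaced by $N_*=\min(N_x,N_y)$.

This implies Assumption 2. The corresponding assumption of Zhu and Wang requires (4) and its analogue uniformly over permutations, with bandwidth $\min(h_x,h_y)$. It implies ours, as one sees by moving a subject with $N_*$ measurements into each sample in turn.

Let $\bar N$ be the harmonic mean of $N_1,\dots,N_{n+m}$, and put

$$\delta_n^2=\frac1n\Big(1+\frac1{\bar Nh_x}\Big)+\frac1m\Big(1+\frac1{\bar Nh_y}\Big).$$

Under Assumption 3, $\delta_n\to0$.

**Theorem 2.** *Under Assumptions 1 and 3, there are deterministic numbers $\Delta_n\to0$, with $\Delta_n=0$ whenever $h_x=h_y$, such that*

$$\mathrm{MED}_n(\Pi\cdot\mathbf Z)=\Delta_n+O_p(\delta_n).$$

**Remark 2.** Theorem 2 of Zhu and Wang gives the permuted statistic, without centering, the rate

$$\sup_\pi\sqrt{\frac1{n^2}\sum_{i\le n}\phi_{\pi(i)}}+\sup_\pi\sqrt{\frac1{m^2}\sum_{i>n}\phi_{\pi(i)}}. \tag{5}$$

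For $h_x=h_y$ this follows from our Theorem 2, because $1+1/(N_ih_i)\le2\phi_i$ and an average over permutations is at most the supremum. For $h_x\ne h_y$ the rate (5) can fail, as Example 1 in Section 4.3 shows. Their consistency theorem is unaffected, and it holds for equal and unequal bandwidths alike.

**Theorem 3.** *Under Assumptions 1 and 3, $P_{H_A}(\widehat p\le\alpha)\to1$ for each fixed $S>1/\alpha$.*

### 2.3 Handling of Measurement Errors

Suppose now that $z_a=Z_i(T_a)+\xi_a$. Define $H_I$ like $G_I$, but add to each of the two values an independent error from its own sample. Let $\widetilde{\mathrm{MED}}(X,Y)$ be (1) with $H_I$ in place of $G_I$.

**Assumption 4.** The errors are independent of each other, of the curves and of the times. They have finite variance and are identically distributed within each sample. The functions $H_1,H_2,H_3$ have bounded second order partial derivatives.

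**Corollary 2.** *If Assumption 4 is added, Theorems 1 and 2 hold for the noisy data, with $\widetilde{\mathrm{MED}}(X,Y)$ as the target in Theorem 1. Theorem 3 also holds if the two samples share an error distribution whose characteristic function is nonzero almost everywhere.*

## 3. Conclusion

Sparse sampling makes the surfaces $G_I$ harder to estimate, but the test uses only their integrals along the diagonal. Working directly with these integrals shortens the proof and removes the $N_i$ from the rate. In Theorem 1, the sampling plan only limits how small the bandwidths may be.

## 4. Technical Details

Throughout, $n$ and $m$ are large. The positive constants $c,C$ may change from line to line, and depend only on $K$ and the bounds in the assumptions. Define

$$\kappa_i(t)=\sum_{j=1}^{N_i}k_{(i,j)},\qquad M_I(t)=\sum_{a,b}k_ak_b\,v_{ab}v_{ab}^T.$$

Since $\int K=1$, every configuration of times satisfies

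$$\int_0^1\kappa_i(t)\,dt\le 1/n_i. \tag{6}$$

Note also that $|u_a|,|u_b|\le1$ whenever $k_ak_b\neq0$.

We use Chernoff's inequality in the following form (Dubhashi and Panconesi 2009, Theorem 1.1). If $W$ is a sum of independent variables with values in $[0,1/L]$, then

$$P(|W-EW|>EW/2)\le2\exp(-L\,EW/12).$$

### 4.1 The Observation Times

**Lemma 1.** *Under Assumptions 1 and 2, there is an event $\Omega$, determined by the times and with $P(\Omega)\to1$, on which*

$$\sum_{i=1}^{n+m}\kappa_i(t)\le C,\qquad \beta^TM_I(t)\beta\ge c|\beta|^2 \tag{7}$$

*for all $t\in[0,1]$, $\beta\in\mathbb R^3$ and $I=1,2,3$. Under Assumption 3 the same holds for each permuted sample $\pi\cdot\mathbf Z$, with constants and probability bounds that do not depend on $\pi$.*

*Proof.* Choose a closed interval $J\subset[0,1]$, of length $3\eta>0$, such that $K\ge c$ on $J\cup(-J)$. Split each sample into its first and second half, rounding if necessary. This gives four blocks of subjects, and each $\mathcal E_I$ contains the product of two of them.

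For a block $B$ with bandwidth $h$, let $\mu_B$ put mass $1/(n_iN_i)$ at each time of each subject $i\in B$. Divide $[0,1]$ into equal cells of length between $\eta h/3$ and $\eta h/2$. The mass of a cell has mean between $ch$ and $Ch$. It is a sum of independent variables in $[0,1/L]$, where $L=nN_x$ or $L=mN_y$ according to the sample.

Let $\Omega$ be the event that, in every block, every cell has between $1/2$ and $3/2$ times its mean mass. The probability of failure in a given block is at most $Ch^{-1}e^{-cLh}$. This tends to zero, because $Lh/\log L\to\infty$ and, in particular, $h^{-1}\le L$ eventually.

On $\Omega$ we have $\mu_B([t-h,t+h])\le Ch$, which gives the first bound in (7).

For the second bound, suppose $t\le1/2$, and otherwise replace $J$ by $-J$. Let $J_1,J_2$ be the closed outer thirds of $J$. Each interval $t+hJ_r$ lies in $[0,1]$ and contains a cell, so it has mass at least $ch$. Hence, for each of the four squares $J_r\times J_s$, the pairs with $(u_a,u_b)$ in that square have total weight $\sum k_ak_b\ge c$. Therefore

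$$\beta^TM_I(t)\beta\ge c\sum_{r,s=1}^2\ \min_{(u,u')\in J_r\times J_s}(\beta_0+\beta_1u+\beta_2u')^2.$$

The squares lie in the four open quadrants around the center of $J\times J$, so no line meets all of them. The right side is thus positive for $\beta\ne0$. It is continuous and homogeneous of degree two in $\beta$, so it is at least $c|\beta|^2$.

For $\pi\cdot\mathbf Z$ the times are still independent, with the same density bounds. The same proof applies with $L=nN_*$ or $L=mN_*$. ∎

### 4.2 Proof of Theorem 1

Fix $I$ and condition on a configuration of times in $\Omega$. Write $E_T$ and $\mathrm{var}_T$ for the conditional mean and variance. By A.3 and A.5,

$$E_TD_{ab}=G_I(T_a,T_b),\qquad E_TD_{ab}^2\le C. \tag{8}$$

Solving (3) gives $\widehat G_I(t,t)=\sum_{a,b}w_{ab}(t)D_{ab}$, with $w_{ab}=k_ak_b\,(1,0,0)M_I^{-1}v_{ab}$. The definition of $M_I$ and (7) yield

$$\sum_{a,b}w_{ab}v_{ab}^T=(1,0,0),\qquad |w_{ab}|\le Ck_ak_b,\qquad \sum_{a,b}|w_{ab}|\le C. \tag{9}$$

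*Bias.* When $k_ak_b\ne0$, Taylor's formula and A.4 write $G_I(T_a,T_b)$ as $G_I(t,t)$, plus a linear function of $(u_a,u_b)$, plus a remainder of size at most $C(h_x^2+h_y^2)$. By (9), the weights preserve the constant and cancel the linear part. Thus, for all $t$,

$$|E_T\widehat G_I(t,t)-G_I(t,t)|\le C(h_x^2+h_y^2). \tag{10}$$

*Variance.* Write $\int_0^1\widehat G_I(t,t)\,dt=\sum_{e\in\mathcal E_I}U_e$, where for $e=(i,i')$

$$U_e=\sum_{j,j'}D_{ab}\int_0^1w_{ab}(t)\,dt.$$

Minkowski's inequality, (8) and (9) give $s_e:=(E_TU_e^2)^{1/2}\le C\int_0^1\kappa_i\kappa_{i'}\,dt$. Summing over the pairs that contain a given subject, and using (7) and (6), we get

$$\sum_{e\ni i}s_e\le C\int_0^1\kappa_i\sum_{i'}\kappa_{i'}\,dt\le \frac C{n_i}.$$

If $e$ and $f$ have no subject in common, then $U_e$ and $U_f$ are conditionally independent. Otherwise their covariance is at most $s_es_f$. Hence

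$$\mathrm{var}_T\Big(\sum_eU_e\Big)\le\sum_{i=1}^{n+m}\Big(\sum_{e\ni i}s_e\Big)^2\le C\Big(\frac1n+\frac1m\Big). \tag{11}$$

Since $P(\Omega)\to1$, the theorem follows from (10), (11) and Chebyshev's inequality, applied for $I=1,2,3$. ∎

### 4.3 Proof of Theorem 2

All notation now refers to $\Pi\cdot\mathbf Z$. The expectation $E$ includes $\Pi$, while $E_\Pi$ is conditional on it. Given $\Pi$, the subjects are independent, and the boundedness of $K,g_x,g_y$ gives

$$E_\Pi\kappa_i(t)\le \frac C{n_i},\qquad E_\Pi\kappa_i(t)^2\le Cq_i,\qquad q_i:=\frac1{n_i^2}\Big(1+\frac1{N_{\Pi(i)}h_i}\Big). \tag{12}$$

The sum $q=\sum_iq_i$ has mean $\delta_n^2$, and $q\le1$ by Assumption 3.

Fix $I$ and $t$. Let $\beta_I$ minimize the expectation of (3), and let $\theta_I(t)$ be its first coordinate. By Lemma 1, the eigenvalues of $EM_I(t)$ are at least $c$. So $\beta_I=(EM_I)^{-1}E\sum_{a,b}k_ak_bD_{ab}v_{ab}$ is unique, and $|\beta_I|\le C$ by (12) and A.5. Put

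$$R=\sum_{e\in\mathcal E_I}R_e,\qquad R_e=\sum_{j,j'}k_ak_b\,(D_{ab}-\beta_I^Tv_{ab})\,v_{ab}.$$

The population normal equations say that $ER=0$. The sample normal equations say that the minimizer of (3) is $\beta_I+M_I^{-1}R$. Hence

$$|\widehat G_I(t,t)-\theta_I(t)|\le C|R|\quad\text{on }\Omega. \tag{13}$$

*Fluctuation.* Expand $E|R|^2=\sum_{e,f}ER_e^TR_f$. Conditioning also on the times and using A.5, we have

$$E_\Pi\big(|R_e||R_f|\big)\le CE_\Pi\Big(\prod_{i\in e}\kappa_i\prod_{l\in f}\kappa_l\Big).$$

By (12), the terms in which $e$ and $f$ share one or two positions therefore contribute at most $CE(q+q^2)\le C\delta_n^2$.

For the remaining terms, write $E_\Pi R_e=r(\Pi e)$, where $\Pi e=(\Pi(i),\Pi(i'))$. The function $r$ is the same for all $e\in\mathcal E_I$, and $|r|\le C/|\mathcal E_I|$ by (12). Because $ER=0$, the sum of $r$ over all ordered pairs of distinct subjects is zero.

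If $e$ and $f$ are disjoint, then given $\Pi e$, the pair $\Pi f$ is uniform on all but a fraction $O(1/(n+m))$ of these ordered pairs. Thus

$$|ER_e^TR_f|=|E\,r(\Pi e)^Tr(\Pi f)|\le \frac{C}{(n+m)|\mathcal E_I|^2}.$$

Altogether $E|R|^2\le C\delta_n^2$, uniformly in $t$. Integrating (13) and applying Markov's inequality proves the stated expansion, with

$$\Delta_n=\int_0^1(2\theta_1-\theta_2-\theta_3)\,dt.$$

*Centering.* Let $\rho_{\ell\ell'}$ be the probability that subjects $\Pi(1),\Pi(2)$ come from samples $\ell,\ell'\in\{x,y\}$. Set $G_{xx}=G_2$, $G_{yy}=G_3$ and $G_{xy}(s,s')=G_{yx}(s',s)=G_1(s,s')$. Define

$$\gamma(s,s')=\sum_{\ell,\ell'}\rho_{\ell\ell'}g_\ell(s)g_{\ell'}(s'),\qquad \Gamma(s,s')=\sum_{\ell,\ell'}\rho_{\ell\ell'}g_\ell(s)g_{\ell'}(s')G_{\ell\ell'}(s,s'),$$

both extended by zero outside $[0,1]^2$. If $h,h'$ are the two bandwidths of the $I$th smoother and $v=(1,u,u')^T$, then the equation $ER=0$ becomes

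$$\iint K(u)K(u')\big\{\Gamma(t+hu,t+h'u')-\gamma(t+hu,t+h'u')\,\beta_I^Tv\big\}\,v\,du\,du'=0. \tag{14}$$

This equation for $\beta_I$ depends on $I$ only through $h,h'$. If $h_x=h_y$, it follows that $\theta_1=\theta_2=\theta_3$ and $\Delta_n=0$.

In general, let $t\in(0,1)$ be a Lebesgue point of both densities, so that $\int_{-1}^1|g_\ell(t+hu)-g_\ell(t)|\,du\to0$ as $h\to0$. Almost every $t$ is such a point. The $G_{\ell\ell'}$ are continuous, and $K$, $g_\ell$ and $\beta_I$ are bounded. So replacing the arguments of $\Gamma$ and $\gamma$ by $(t,t)$ changes the left side of (14) by $o(1)$. Since $\int K=1$ and $\int uK(u)\,du=0$, the first coordinate gives

$$\Gamma(t,t)-\gamma(t,t)\,\theta_I(t)\to0,\qquad I=1,2,3.$$

As $\gamma(t,t)\ge c$, we conclude that $2\theta_1-\theta_2-\theta_3\to0$ almost everywhere. Bounded convergence gives $\Delta_n\to0$. ∎

**Example 1.** This example supports Remark 2 and is not used in any proof. Take $n=m$, $N_i=1$ and uniform times. Let both $X$ and $Y$ be distributed as $t\mapsto\mathbb I\{V\le t\}$, with $V$ uniform on $[0,1]$. Then every $G_I$ equals $G(s,s')=s+s'-2ss'$.

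Let $d_h(t)$ be the mean of $s-t$ under the density on $[0,1]$ proportional to $K((s-t)/h)$. Under the product weight in (14), the function $(s-t-d_h)(s'-t-d_{h'})$ is orthogonal to all affine functions. Adding twice this function to $G$ gives an affine function, which is therefore the least squares fit. Hence $\theta_I=G(t,t)+2d_hd_{h'}$, and

$$\Delta_n=-2\int_0^1(d_{h_x}-d_{h_y})^2\,dt.$$

For $t,h\le1/2$ we have $d_h(t)=h\,\psi(t/h)$, where $\psi(r)=\int_{-r}^1uK(u)\,du\big/\int_{-r}^1K(u)\,du$. The function $\psi$ is continuous, positive at $0$ and zero on $[1,\infty)$. With $h_x=n^{-1/10}$ and $h_y=2h_x$, symmetry about $t=1/2$ gives

$$\Delta_n=-4n^{-3/10}\int_0^2\{\psi(r)-2\psi(r/2)\}^2\,dr,$$

and the integral is positive. Assumptions 1 and 3 of Zhu and Wang hold, while both $\delta_n$ and (5) are of order $n^{-9/20}$. By Theorem 2, the permuted statistic has exact order $n^{-3/10}$, so the rate (5) fails.

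### 4.4 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* For independent integrable variables $A,B$ with distribution functions $F_A,F_B$, Fubini's theorem gives $E|A-B|=\int(F_A+F_B-2F_AF_B)$. Therefore

$$\mathrm{MED}(X,Y)=2\int_0^1\!\!\int_{\mathbb R}\{F_{X(t)}(z)-F_{Y(t)}(z)\}^2\,dz\,dt,$$

which is positive under $H_A$. By Theorem 1, the observed statistic converges in probability to this number. By Theorem 2, each of the $S-1$ permuted statistics converges in probability to zero. So $\widehat p=1/S<\alpha$ with probability tending to one. ∎

*Proof of Corollary 2.* The proofs of Theorems 1 and 2 use three properties of the values, given the times: different subjects are independent, second moments are bounded, and the mean of $D_{ab}$ is a function of $(T_a,T_b)$ satisfying A.4. Assumption 4 preserves all three, with $H_I$ in place of $G_I$.

For Theorem 3 it remains to check that $\widetilde{\mathrm{MED}}(X,Y)>0$ under $H_A$. Suppose that $X(t)+\xi=^dY(t)+\xi$ for an independent error $\xi$. Dividing by the characteristic function of $\xi$ shows that those of $X(t)$ and $Y(t)$ agree almost everywhere, and hence everywhere by continuity. Thus the noisy marginals differ at every $t$ where the true marginals do, and positivity follows as above. ∎
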